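# A Square-Root Law for the Acceleration of ReLU Networks by Weight Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight Normalization is used to speed up training. For wide two-layer ReLU networks, Dukler, Gu and Montúfar (2020) showed that a suitable initialization scale makes it at least as fast as un-normalized gradient descent, but they did not quantify the gain. We determine the largest possible gain, up to absolute constants, as a function of the initialization scale, the sample size $n$, the input dimension $d$ and the condition number $\kappa$ of the un-normalized tangent kernel. With the best scale it is $\Theta(\sqrt{\min\{\kappa,n,d\}})$. We construct data on which Weight Normalization reduces the iteration complexity from order $\kappa$ to order $\sqrt\kappa$, and we prove that no data set and no scale allow more. For large scales the best possible complexity is of order $\kappa^{2/3}$. For small scales the condition number improves by at most a factor of three.

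## 1. Introduction

Normalization layers such as Batch Normalization (BN) [10] and Weight Normalization (WN) [19] were introduced to shorten training. WN leaves the function class unchanged, so it acts on gradient descent as a preconditioner. This paper asks how good that preconditioner can be.

We work in the setting of Dukler, Gu and Montúfar [8]. The un-normalized network is

$$f(x;W,c)=\frac1{\sqrt m}\sum_{k=1}^m c_k\,\sigma(w_k^\top x),\qquad \sigma(z)=\max\{z,0\},\tag{1.1}$$

and its normalized version is

$$f(x;v,g,c)=\frac1{\sqrt m}\sum_{k=1}^m c_k\,\sigma\Big(g_k\frac{v_k^\top x}{\|v_k\|}\Big).\tag{1.2}$$

They show that WN splits the neural tangent kernel (NTK) of (1.1) into a direction part $V^\infty$ and a length part $G^\infty$. If the $v_k$ are initialized at scale $\alpha$, then $H^\infty=V^\infty+G^\infty$ is replaced by $\Lambda_\alpha=V^\infty/\alpha^2+G^\infty$. Their Proposition 2 states that the best $\alpha$ converges at least as fast as un-normalized training. Its proof optimizes over $\alpha$ and observes that $\alpha=1$ is a candidate. This leaves open whether the gain is always bounded, and also whether WN can remove ill-conditioning altogether, as natural gradient descent does [20].

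We show that neither is the case. Let $\kappa$ and $\kappa_\alpha$ be the condition numbers of $H^\infty$ and $\Lambda_\alpha$. They give the iteration complexities of the two methods when each uses its best step size. Our contributions are the following.

- We prove that $\kappa_\alpha\ge\sqrt\kappa/25$ and $\kappa/\kappa_\alpha=O(\sqrt{\min\{n,d\}})$ for every data set and every $\alpha$.
- We construct unit vectors in $\mathbb R^d$ with $\kappa\asymp d$ for which $\alpha=d^{1/4}$ gives $\kappa_\alpha\asymp\sqrt d$. To our knowledge, this is the first proof of an unbounded speed-up by WN in this model.
- We give matching upper and lower bounds on the largest speed-up for every combination of $\alpha$, $n$, $d$ and $\kappa$.
- We identify the source of the gain. On unit-norm data, one trainable output bias with a suitable learning rate does as well as WN, up to a constant factor.

Section 2 fixes the setup, and Section 3 relates training to the kernels. Section 4 states the main results and sketches their proofs. Sections 5 and 6 cover related work and limitations. The proofs are in the Appendix.

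## 2. Weight Normalization

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor and for the spectral norm of a matrix used as an operator. The eigenvalues of a symmetric matrix are $\lambda_1\le\lambda_2\le\cdots$, and $\kappa(A)=\|A\|/\lambda_1(A)$. The projections of $x$ onto $v$ and onto its orthogonal complement are $x^v$ and $x^{v^\perp}$. The letters $c$ and $C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

**WN procedure.** WN writes each weight as $w_k=g_kv_k/\|v_k\|$ and trains $(v_k,g_k)$. As in [8], the neurons are initialized independently by

$$v_k(0)\sim N(0,\alpha^2I),\qquad g_k(0)=\|v_k(0)\|/\alpha,\qquad c_k\sim U\{-1,1\},$$

and the $c_k$ stay fixed. The un-normalized network starts from $w_k(0)\sim N(0,I)$. The two networks therefore have the same initial distribution as functions.

**Problem setup.** We run gradient descent with constant step size $\eta$ on the loss $\frac12\|r\|^2$, where $r_i=f(x_i)-y_i$. The residual after $s$ steps is $r(s)$. The following assumption is in force throughout.

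**Assumption 1.** The inputs $x_1,\dots,x_n\in\mathbb R^d$ are nonzero and pairwise non-parallel, $\|x_i\|\le1$, and $d\ge3$.

We put $\rho_i=\|x_i\|$, $u_i=x_i/\rho_i$ and $D=\min\{n,d\}$.

## 3. Evolution Dynamics

Let $v\sim N(0,I)$, and let $\mathbb 1_i$ be the indicator of $v^\top x_i\ge0$. The kernels of [8] are

$$V^\infty_{ij}=\mathbb E\,\langle x_i^{v^\perp},x_j^{v^\perp}\rangle\mathbb 1_i\mathbb 1_j,\qquad G^\infty_{ij}=\mathbb E\,\langle x_i^{v},x_j^{v}\rangle\mathbb 1_i\mathbb 1_j .$$

Both are positive semi-definite. We rescale them as

$$H=2\pi H^\infty,\qquad K=2\pi d\,G^\infty,\qquad A=2\pi\alpha^2\Lambda_\alpha=H+\beta K,\qquad \beta=\frac{\alpha^2-1}{d}.$$

Thus $\kappa=\kappa(H)$ and $\kappa_\alpha=\kappa(A)$.

For $j\ge0$, let $T_j$ be the matrix with entries $\rho_i\rho_l\langle u_i,u_l\rangle^j$. Then $T_0=\rho\rho^\top$, and

$$a^\top T_ja=\|\omega_j(a)\|^2,\qquad\text{where }\ \omega_j(a)=\sum_ia_i\rho_iu_i^{\otimes j}.$$

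Write $t=\langle u_i,u_l\rangle$. The arc-cosine formulas of Cho and Saul [5] give $H_{il}=\rho_i\rho_l\,h(t)$ and $K_{il}=\rho_i\rho_l(\sqrt{1-t^2}+h(t))$, where

$$h(t)=t(\pi-\arccos t)=\frac\pi2t+\sum_{j\ge1}h_jt^{2j},\qquad h_j=\frac{\binom{2j-2}{j-1}}{4^{j-1}(2j-1)}\asymp j^{-3/2}.$$

Note that $h_1=1$ and $\sum_jh_j=\pi/2$. The derivative of $\sqrt{1-t^2}+h(t)$ is $h(t)/t$, so

$$H=\frac\pi2T_1+\sum_{j\ge1}h_jT_{2j},\qquad K=T_0+\frac\pi2T_1+\sum_{j\ge1}\frac{h_j}{2j}T_{2j}.\tag{3.1}$$

By Assumption 1, $T_{2j}\to\operatorname{diag}(\rho_i^2)$ as $j\to\infty$. Hence $H$, $K$ and $\Lambda_\alpha$ are positive definite. Comparing coefficients gives

$$T_0\preceq K\preceq H+T_0.\tag{3.2}$$

**Proposition 1 (WN as an output bias).** *If $0\le\beta\le1$, then $H+\beta T_0\preceq A\preceq2(H+\beta T_0)$. If $\beta\ge1$, then $\kappa_\alpha\ge\kappa(H+T_0)/9$.*

For unit-norm inputs, $(H+\beta T_0)/2\pi$ is the NTK of (1.1) with an added output bias whose relative learning rate is $\beta/2\pi$.

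The next proposition shows that the kernels determine the rate of finite networks from both sides.

**Proposition 2 (Rate of gradient descent).** *Fix the data, the labels, $\alpha$ and $\eta$, and let $q=\|I-\eta\Lambda_\alpha\|$.*

1. *If $q<1$, then $\liminf_s\|r(s)\|^{1/s}$ and $\limsup_s\|r(s)\|^{1/s}$ both converge to $q$ in probability as $m\to\infty$.*
2. *If $q\ge1$, then for every $\delta>0$ there is an $\varepsilon>0$ with the following property. For every $s_0$ and all large $m$, with probability at least $1-\delta$, we have $\|r(s)\|\ge\varepsilon$ for all $s\le s_0$.*

*The same holds for un-normalized training with $H^\infty$ in place of $\Lambda_\alpha$.*

The best step size gives $q=(\kappa_\alpha-1)/(\kappa_\alpha+1)$. The asymptotic number of steps needed to shrink the residual by a factor $e$ is then $1/\log(1/q)$, which lies between $(\kappa_\alpha-1)/2$ and $\kappa_\alpha/2$. We therefore call $\kappa/\kappa_\alpha$ the *speed-up*.

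## 4. Main Acceleration Theory

Set $b=\min\{1,\alpha^2/d\}$ and

$$\Psi(\alpha,n,d,\kappa)=\max\Big\{1,\ \min\big\{bD,\ \sqrt D,\ \sqrt\kappa,\ (\kappa/b)^{1/3}\big\}\Big\}.$$

**Theorem 4.1 (Limit on acceleration).** *For every data set and every $\alpha>0$,*

$$\kappa/\kappa_\alpha\le C\,\Psi(\alpha,n,d,\kappa).$$

*Moreover, $\kappa_\alpha\ge\sqrt\kappa/25$ always holds, and $\kappa_\alpha\ge\kappa/3$ when $\alpha^2\le2$.*

**Theorem 4.2 (The limit is attained).** *Let $\alpha>0$, $n\ge1$, $d\ge3$ and $\bar\kappa\ge1$. There is a set of at most $n$ pairwise non-parallel unit vectors in $\mathbb R^d$ with*

$$\kappa\le\bar\kappa\qquad\text{and}\qquad\kappa/\kappa_\alpha\ge c\,\Psi(\alpha,n,d,\bar\kappa).$$

We now read off the consequences in the regimes of [8].

### $V$-dominated convergence

For $\alpha\le1$ the speed-up is at most $3$. Theorem 4.1 of [8] gives a rate proportional to $1/\alpha^2$ under a step size proportional to $\alpha^2$. Our bound shows that this trade-off cannot be avoided: no constant step size turns a small $\alpha$ into more than a constant gain.

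### $G$-dominated convergence

For $\alpha^2\ge d$ we have $b=1$, and Theorem 4.1 gives

$$\kappa_\alpha\ge c\,\kappa^{2/3}.$$

The exponent is optimal. Taking $n=d$ and $\bar\kappa=d^{3/2}$ in Theorem 4.2 gives data with speed-up $\asymp\sqrt d$. By Theorem 4.1, these data have $\kappa\asymp d^{3/2}$ and $\kappa_\alpha\asymp d$.

### Tuned convergence

Maximizing $\Psi$ over $\alpha$ gives $\sqrt{\min\{\kappa,n,d\}}$, with the maximum attained at $b=\min\{\kappa,n,d\}^{-1/2}$. In particular, for $n=\bar\kappa=d$ and $\alpha=d^{1/4}$, all four terms of the minimum equal $\sqrt d$. We obtain data with

$$\kappa\asymp d,\qquad\kappa_\alpha\asymp\sqrt d.$$

On these data WN alone gives the acceleration that momentum gives on quadratics [18]. This is the best possible quantitative form of Proposition 2 of [8].

Large gains need special data, as the next statement shows. Let $M=\rho^\top H^{-1}\rho$.

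**Proposition 3 (When there is no gain).** *For $n\ge2$ and every $\alpha>0$,*

$$\kappa/\kappa_\alpha\le C\min\big\{\lambda_2(H)/\lambda_1(H),\ \sqrt{1+M}\big\}.$$

*If the inputs are unit vectors that share a coordinate equal to $\gamma>0$, then the speed-up is at most $C/\gamma$.*

So the least eigenvalue must be isolated. Also, the usual device of appending a constant coordinate of order one to the inputs leaves only a constant gain.

**Proof sketch of main results.** By (3.2), the question is how far the rank-one term $T_0$ can lift the least eigenvalue of $H$. The elementary inequality $T_0\preceq MH$ allows a factor $1+M\le1+D$. The main step improves this to $C\sqrt{1+M}$.

The quantity $M$ is the least squared norm of a function in the tangent space that equals $1$ at every $u_i$. If $T_0$ lifts the least eigenvalue a long way, we use Lagrange interpolants to build a function $Z$ of small norm that vanishes at the $u_i$ and is large at the origin. We cannot use $Z(0)-Z$ to bound $M$, because $Z$ has odd terms of degree three and higher, and $h$ has none. The even function $Z(0)^2-Z(u)Z(-u)$ does lie in the tangent space. This squaring is the source of the square root.

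The construction shows that the squaring is necessary. We put many points at height $\tau$ along an axis $e$. On them the constant $1$ can be represented by $\langle u,e\rangle/\tau$, at a squared norm of order $\tau^{-2}$. Adding the two poles $\pm e$ rules out this linear representation. The quadratic substitute $\langle u,e\rangle^2/\tau^2$ costs $\tau^{-4}$. The gap between the two costs appears as one small eigenvalue of $H$, which the length kernel removes.

**Connection with natural gradient.** In [8], WN is interpreted as a choice of metric on parameter space. Consider any neuron-wise preconditioner that multiplies the gradient by $a_\parallel(\|w_k\|)$ along $w_k$ and by $a_\perp(\|w_k\|)$ orthogonally to it, where both factors have positive finite means. The length and direction of a Gaussian vector are independent. The limiting kernel is therefore $\mathbb E[a_\perp]V^\infty+\mathbb E[a_\parallel]G^\infty$, which is a multiple of some $\Lambda_\alpha$. So all such metrics have condition number at least $\sqrt\kappa/25$. The same holds when the $c_k$ are trained with their own learning rate, since that adds a multiple of $G^\infty$.

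## 5. Related Work

**Normalization methods theory.** The closest work is [8], from which we take the model and the kernel decomposition. Kohler et al. [14] prove accelerated rates for BN on Gaussian inputs and leave the corresponding question for WN open. Cai et al. [4] show for least squares that BN improves an effective condition number through a rank-one modification of the Hessian. Cisneros-Velarde et al. [6] give optimization guarantees for deep WN networks with smooth activations. Karakida et al. [12] show that BN in the last layer reduces the top of the spectrum of wide networks by subtracting the mean. The effect we study acts at the bottom of the spectrum and comes from strengthening the constant mode. None of these works determines the largest speed-up that WN can give.

**Over-parametrized neural networks.** The kernel description of training is due to Jacot et al. [11], and our linearization lemma follows the method of Du et al. [7] and of [8]. Expansions such as (3.1) are a standard tool for bounding least eigenvalues [16, 17]. Basri et al. [3] observed that bias-free ReLU kernels lack the odd frequencies above one. Karhadkar et al. [13] bound the least eigenvalues of the two layer kernels separately, in terms of the separation of the data. We instead compare the kernels on the same arbitrary data. The effects of depth and of the nonlinearity on conditioning are studied in [1, 15]. Multiplying functions by tensoring their feature maps is classical [2], and we use standard matrix facts from [9].

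## 6. Discussion

For wide two-layer ReLU networks, WN can give an unbounded speed-up, and it can at best take the square root of the condition number. The whole gain comes from one direction, which an output bias also supplies on unit-norm data.

Our results concern the asymptotic linear rate of constant-step gradient descent, with the data fixed and the width large. They do not bound transient gains for particular labels, gains from feature learning, or gains in deep networks. The extremal data contain a nearly antipodal pair, although the bounds persist under small perturbations. We have not optimized the constants. It would be interesting to find the corresponding exponents for deep networks and for BN.

# Appendix

Appendix A collects elementary bounds. Appendix B proves Theorem 4.1 and Proposition 3, Appendix C proves Theorem 4.2, and Appendix D proves Proposition 2. Throughout, we write

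$$B=H+T_0,\qquad\lambda=\lambda_1(H),\qquad\nu=\lambda_1(B),\qquad P=\|\rho\|^2=\|T_0\|.$$

## A. Weight Normalization Kernel Proofs

Since $\operatorname{tr}H=\pi P$, we have

$$\|H\|\le\pi P,\qquad\|B\|\le(1+\pi)P,\qquad\nu\le(1+\pi)P/n.\tag{A.1}$$

For $n\ge2$, interlacing for rank-one perturbations gives

$$\nu\le\lambda_2(H)\le\|H\|.\tag{A.2}$$

The symmetric matrix $\omega_2(a)$ has trace $\rho^\top a$ and rank at most $D$. Its squared Frobenius norm is thus at least $(\rho^\top a)^2/D$. Since $H\succeq T_2$,

$$M=\max_{a\ne0}\frac{(\rho^\top a)^2}{a^\top Ha}\le D.\tag{A.3}$$

Finally, if $\alpha^2\ge2$, then $b/2\le\min\{1,\beta\}\le b$, and so

$$b/4\le\frac{\beta}{1+\beta}\le b.\tag{A.4}$$

**Proof of Proposition 1.** The first claim follows from (3.2). For $\beta\ge1$, (3.2) and (A.1) give $\lambda_1(A)\le2\beta\nu$ and $\|A\|\ge\beta P\ge\beta\|B\|/(1+\pi)$. The second claim follows because $2(1+\pi)<9$. ∎

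**Lemma A.1.** *If $\alpha^2\le2$, then $\kappa_\alpha\ge\kappa/3$.*

**Proof.** For $1\le\alpha^2\le2$ we have $H\preceq A\preceq2H$, which suffices.

Let $\alpha\le1$ and $V=2\pi V^\infty$. Then $V\preceq A\preceq H$, so it is enough to show $\|H\|\le3\|V\|$. With $\epsilon_i=\operatorname{sign}(v^\top x_i)$, almost surely

$$\mathbb 1_i\mathbb 1_j=\tfrac14(1+\epsilon_i+\epsilon_j+\epsilon_i\epsilon_j).$$

Insert this in the definition of $V^\infty$. The two middle terms vanish by the symmetry $v\mapsto-v$, and the last term gives a Gram matrix. Therefore

$$V\succeq\tfrac\pi2(1-1/d)\,T_1\succeq T_1,\qquad\|V\|\ge\operatorname{tr}(T_1)/d=P/d.$$

By (3.2), $H=V+K/d\preceq V+(H+T_0)/d$. Hence $(1-1/d)\|H\|\le\|V\|+P/d\le2\|V\|$, and $d\ge3$ finishes the proof. ∎

**Lemma A.2.** *If $\beta\ge0$, then*

$$\kappa_\alpha\ge\frac{\|H\|}{(1+\pi)\nu}\qquad\text{and}\qquad\kappa_\alpha\ge\frac{\beta}{1+\beta}\cdot\frac n{1+\pi}.$$

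**Proof.** By (3.2), $\lambda_1(A)\le(1+\beta)\nu$ and $\|A\|\ge\max\{\|H\|,\beta P\}$. By (A.1), this maximum is at least $\|H\|\max\{1,\beta/\pi\}\ge(1+\beta)\|H\|/(1+\pi)$. It is also at least $\beta n\nu/(1+\pi)$. ∎

## B. Proof of the Limit on Acceleration

Let $z=B^{-1}\rho$. From $BH^{-1}\rho=(1+M)\rho$ we get $H^{-1}\rho=(1+M)z$. Consequently,

$$\rho^\top z=\frac M{1+M},\qquad H^{-1}-B^{-1}=H^{-1}\rho\rho^\top B^{-1}=(1+M)zz^\top.$$

Taking norms gives

$$\nu/\lambda\le1+(1+M)\,\nu\|z\|^2.\tag{B.1}$$

We bound $\nu\|z\|^2$ in two ways.

**Lemma B.1.** *If $n\ge2$, then $\nu/\lambda\le35\|H\|/\nu$.*

**Proof.** Let $a=B^{-1}z/\|z\|$. Then $\rho^\top a=\|z\|$, so

$$z/\|z\|=Ba=Ha+\|z\|\rho.$$

Also, $\|Ha\|^2\le\|H\|\,a^\top Ba\le\|H\|/\nu$. Using (A.2), we obtain

$$\|z\|\sqrt P\le1+\sqrt{\|H\|/\nu}\le2\sqrt{\|H\|/\nu}.$$

By (A.1), it follows that

$$\nu\|z\|^2\le\frac{4\|H\|}P\le\frac{4(1+\pi)\|H\|}{n\nu}.$$

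Insert this in (B.1), and use $1+M\le2n$ and $1\le\|H\|/\nu$. The resulting constant is $1+8(1+\pi)<35$. ∎

**Lemma B.2.** *We have $\nu/\lambda\le C\sqrt{1+M}$.*

**Proof.** *Step 1: Lagrange interpolants.* The series $1+h$ has nonnegative summable coefficients. So there is a map $\Phi$ from the closed unit ball of $\mathbb R^d$ to a Hilbert space with

$$\langle\Phi(u),\Phi(u')\rangle=1+h(\langle u,u'\rangle).$$

The vectors $\rho_i\Phi(u_i)$ have Gram matrix $B$. Their dual vectors $\psi_i=\sum_j(B^{-1})_{ij}\rho_j\Phi(u_j)$ have Gram matrix $B^{-1}$. The functions $F_i(u)=\langle\psi_i,\Phi(u)\rangle$ satisfy

$$F_i(u_l)=0\quad(l\ne i),\qquad F_i(0)=z_i.$$

*Step 2: a function that vanishes on the data.* Define

$$Z(u)=\sum_iz_iF_i(u)\big(1-\langle u_i,u\rangle\big).$$

Then $Z(u_l)=0$ for every $l$, and $Z(0)=\|z\|^2$. We can write $Z(u)=\langle\xi,\Theta(u)\rangle$, where

$$\Theta(u)=\Phi(u)\otimes(1,u),\qquad\xi=\sum_iz_i\,\psi_i\otimes(1,-u_i).$$

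For every $a\in\mathbb R^n$ we have $\|\sum_ia_i\psi_i\|^2\le\|a\|^2/\nu$. Apply this to each of the $d+1$ coordinates of the second tensor factor and sum. This gives

$$\|\xi\|^2\le2\|z\|^2/\nu.$$

Moreover, $\langle\Theta(u),\Theta(u')\rangle=p(\langle u,u'\rangle)$ with $p(t)=(1+h(t))(1+t)$.

*Step 3: removing the odd terms.* Let

$$\Xi(u)=\tfrac12\big[\Theta(u)\otimes\Theta(-u)+\Theta(-u)\otimes\Theta(u)\big]-\Theta(0)\otimes\Theta(0).$$

Then $\langle\xi\otimes\xi,\Xi(u)\rangle=Z(u)Z(-u)-Z(0)^2$, which equals $-\|z\|^4$ at every $u_l$. With $t=\langle u,u'\rangle$,

$$\langle\Xi(u),\Xi(u')\rangle=\tfrac12\big[p(t)^2+p(-t)^2\big]-1=\sum_{j\ge1}\tilde h_jt^{2j},$$

where $\tilde h_j$ is the coefficient of $t^{2j}$ in $p^2$. The coefficients $p_i$ of $p$ are nonnegative and of size $O((1+i)^{-3/2})$. Hence, for an absolute constant $C_0$,

$$\tilde h_j\le2\,p(1)\max_{i\ge j}p_i\le C_0h_j.$$

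By (3.1), every $a\in\mathbb R^n$ therefore satisfies

$$\Big\|\sum_la_l\rho_l\,\Xi(u_l)\Big\|^2=\sum_{j\ge1}\tilde h_j\,a^\top T_{2j}a\le C_0\,a^\top Ha.$$

*Step 4: conclusion.* Pair the vector on the left with $\xi\otimes\xi$ and apply Cauchy–Schwarz:

$$\|z\|^4\,|\rho^\top a|\le\frac{2\|z\|^2}{\nu}\sqrt{C_0\,a^\top Ha}.$$

By (A.3), maximizing over $a$ gives $\nu\|z\|^2\sqrt M\le2\sqrt{C_0}$. We also have $\nu\|z\|^2\le z^\top Bz=\rho^\top z\le1$. Now (B.1) yields $\nu/\lambda\le2+2\sqrt{C_0M}$. ∎

**Proof of Theorem 4.1.** The case $n=1$ is trivial, and Lemma A.1 covers $\alpha^2\le2$. Assume $n\ge2$ and $\alpha^2\ge2$, and write $\Gamma=\kappa/\kappa_\alpha$. We prove one bound for each term of $\Psi$.

(i) By Lemmas A.2 and B.2 and by (A.3),

$$\Gamma\le(1+\pi)\,\nu/\lambda\le C\sqrt{1+M}\le C'\sqrt D.\tag{B.2}$$

(ii) By Lemmas B.1 and A.2,

$$\kappa=\frac{\|H\|}\nu\cdot\frac\nu\lambda\le35\Big(\frac{\|H\|}\nu\Big)^2\le35(1+\pi)^2\kappa_\alpha^2\le625\,\kappa_\alpha^2.$$

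Thus $\kappa_\alpha\ge\sqrt\kappa/25$ and $\Gamma\le25\sqrt\kappa$.

(iii) Lemma A.2 and (A.4) give $n\le4(1+\pi)\kappa_\alpha/b$. Together with (i), this gives $\Gamma^2\le C\kappa_\alpha/b=C\kappa/(b\Gamma)$. Hence $\Gamma^3\le C\kappa/b$.

(iv) By (3.2) and (A.3), $H\preceq A\preceq(1+\beta+\beta D)H$. If $b<1$, then $\beta\le b$, so $\Gamma\le1+2bD$. If $b=1$, then (i) gives $\Gamma\le C'bD$. In both cases $\Gamma\le C\max\{1,bD\}$.

The quantities $\sqrt D$, $\sqrt\kappa$ and $(\kappa/b)^{1/3}$ are all at least $1$. The four bounds therefore combine to $\Gamma\le C\Psi$. ∎

**Proof of Proposition 3.** For $\alpha^2\le2$ use Lemma A.1. Otherwise use (B.2) and (A.2). If the inputs are unit vectors with a common coordinate $\gamma$, then $a^\top Ha\ge\|\omega_1(a)\|^2\ge\gamma^2(\rho^\top a)^2$. Hence $M\le\gamma^{-2}$. ∎

## C. The Extremal Data Sets

Fix $\alpha^2\ge2$ and a real number $S\ge4$. Set

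$$N=\big\lceil\max\{S^2,S/b\}\big\rceil,\qquad N'=\lceil bN\rceil,\qquad\tau^2=S/N.$$

Then $S\le N'\le N$ and $\tau^2\le\min\{b,1/S\}\le1/4$.

Assume $d\ge N+N'+2$, and choose orthonormal vectors $e,\ e',\ e_1,\dots,e_N,\ e'_1,\dots,e'_{N'}$. The data consist of three groups of unit vectors:

- the *poles* $e$ and $-e$;
- the *ring* $\tau e+\sqrt{1-\tau^2}\,e_j$, for $j\le N$;
- the *cluster* $\tau e+\sqrt{(1-\tau^2)/2}\,(e'+e'_j)$, for $j\le N'$.

The poles and the ring create the small eigenvalue. The cluster makes $\|H\|$ large enough that the added constant mode does not force a much smaller step size. The poles are parallel, which we correct in Lemma C.2. The formulas (3.1) and (3.2) do not require non-parallel data.

**Lemma C.1.** *For these data:*

1. $\lambda\le3\pi/S$;
2. $\pi N'/4\le\|H\|\le3\pi N'$;
3. $\tau^2T_0+T_1+T_2\succeq I/7$.

**Proof.** (1) Let $a$ have weight $-\frac12$ at $e$, weight $\frac12$ at $-e$, weight $1/(\tau N)$ at each ring point, and weight $0$ on the cluster. Distinct ring points have inner product $\tau^2$. So for $j\ge1$,

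$$a^\top T_ja=\Big(\frac{(-1)^j-1}2+\tau^{j-1}\Big)^2+\frac{1-\tau^{2j}}{\tau^2N}.$$

The square vanishes for $j=1$ and is at most $\tau^2$ for even $j$. Since $\tau^2N=S$, (3.1) gives

$$a^\top Ha\le\frac\pi2\tau^2+\frac\pi S\le\frac{3\pi}{2S}.$$

The claim follows from $\|a\|^2\ge\frac12$.

(2) Cluster points have inner products at least $\frac12$. Every entry of the cluster block of $H$ is thus at least $\pi/4$, which gives the lower bound.

The norm of a positive semi-definite matrix is at most the sum of the norms of its diagonal blocks. We have $h(-1)=0$ and $0\le h(t)\le\pi t$ on $[0,1]$. The three blocks therefore have norms at most $\pi$, $\pi(1+S)$ and $\pi N'$. Their sum is at most $3\pi N'$.

(3) Take any vector $a$. Let $a_\pm$ be its weights at $\pm e$, let $a_\circ$ be the vector of its other weights, and let $\bar a$ be the sum of the entries of $a_\circ$. Put

$$\begin{aligned}\zeta_0&=\tau\,\omega_0(a)=\tau(a_++a_-+\bar a),\\ \zeta_1&=\langle\omega_1(a),e\rangle=a_+-a_-+\tau\bar a,\\ \zeta_2&=\langle\omega_2(a),e\otimes e\rangle=a_++a_-+\tau^2\bar a,\end{aligned}$$

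and let $\zeta=\max_i|\zeta_i|$. The coordinates of $\omega_1(a)$ along the $e_j$ and $e'_j$ have squared sum at least $\frac38\|a_\circ\|^2$. Hence

$$a^\top(\tau^2T_0+T_1+T_2)a\ge\zeta^2+\tfrac38\|a_\circ\|^2.$$

From $(1-\tau^2)\tau\bar a=\zeta_0-\tau\zeta_2$ and $\tau\le\frac12$ we get $|\tau\bar a|\le2\zeta$. Then $|a_+-a_-|\le3\zeta$ and $|a_++a_-|\le2\zeta$. So $a_+^2+a_-^2\le\frac{13}2\zeta^2$, and the claim follows. ∎

**Lemma C.2.** *After a sufficiently small generic perturbation of $-e$ on the unit sphere, Assumption 1 holds, and*

$$\kappa\ge SN'/13,\qquad\kappa_\alpha\le350N'.$$

**Proof.** Consider first the unperturbed data. By (3.1), (A.4), the inequality $\tau^2\le b$ and Lemma C.1(3),

$$A\succeq\beta T_0+\tfrac\pi2(1+\beta)T_1+(1+\tfrac\beta2)T_2\succeq\frac{1+\beta}4\,(bT_0+T_1+T_2)\succeq\frac{1+\beta}{28}\,I.$$

Here $P=N+N'+2\le3N$. By (3.2), (A.4) and Lemma C.1(2),

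$$\|A\|\le(1+\beta)\|H\|+\beta P\le(1+\beta)(3\pi N'+3bN)\le(1+\beta)(3\pi+3)N'.$$

Thus $\kappa_\alpha\le348N'$. Lemma C.1(1) and (2) give $\lambda\le12\|H\|/(SN')$. The poles are the only parallel pair, and all the eigenvalues depend continuously on the data. The stated bounds therefore hold after a small perturbation. ∎

**Proof of Theorem 4.2.** Write $\Psi=\Psi(\alpha,n,d,\bar\kappa)$. Let $c_1\le1/6$ be an absolute constant to be chosen below. If $c_1\Psi<4$, a single data point proves the claim.

Otherwise set $S=c_1\Psi\ge4$. Then $\Psi$ equals the minimum in its definition, and $\alpha^2\ge bD\ge\Psi\ge2$. Also,

$$N\le2\max\{S^2,S/b\}\le2c_1D\le D/3.$$

The construction uses at most $3N\le D$ points and dimensions, so it is admissible. Lemma C.2 gives

$$\kappa/\kappa_\alpha\ge S/4550=c_1\Psi/4550.$$

It remains to check that $\kappa\le\bar\kappa$. Apply Theorem 4.1, with its constant $C$, to this set of at most $3N$ points. Since $N\le2S^2$ or $N\le2S/b$,

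$$\kappa/\kappa_\alpha\le C\max\big\{1,\min\{3bN,\sqrt{3N}\}\big\}\le6CS.$$

Moreover, $N'\le2bN\le4\max\{bS^2,S\}$. Hence

$$\kappa\le2100\,C\,SN'\le8400\,C\max\{bS^3,S^2\}\le8400\,C\,c_1^2\,\bar\kappa.$$

Choosing $c_1$ so that $8400\,C\,c_1^2\le1$ completes the proof. ∎

## D. Finite Step-size Training

In this appendix the data, the labels, $\alpha$ and $\eta$ are fixed, and $O(\cdot)$ may depend on them. Write $Q=I-\eta\Lambda_\alpha$.

**Lemma D.1.** *Fix $R,\gamma>0$. With probability tending to $1$ as $m\to\infty$, every $s$ with $\sum_{s'\le s}\|r(s')\|\le R$ satisfies*

$$\|r(s+1)-Qr(s)\|\le\gamma\|r(s)\|.$$

**Proof.** Let $\theta_k=(v_k,g_k)$ and $\phi_i(v,g)=\sigma(g\,v^\top x_i/\|v\|)$. For $g>0$,

$$\nabla\phi_i=\Big(\frac g{\|v\|}x_i^{v^\perp},\ \frac{v^\top x_i}{\|v\|}\Big)\mathbb 1\{v^\top x_i\ge0\}.$$

By the law of large numbers, the matrix $\hat\Lambda$ with entries $\frac1m\sum_k\langle\nabla\phi_i,\nabla\phi_j\rangle(\theta_k(0))$ converges in probability to $\Lambda_\alpha$.

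Put $L=1+2/\alpha$ and $R_m=\eta LR\sqrt{n/m}$. Let $\mathcal B_k$ be the ball of radius $R_m$ about $\theta_k(0)$. Call $k$ *bad* if $|v_k(0)^\top x_i|\le R_m$ for some $i$. The following two events have probability tending to $1$.

- We have $\min_k\|v_k(0)\|\ge m^{-2/5}$. A union bound shows that this fails with probability $O(m^{1-2d/5})$, and $d\ge3$.
- The fraction of bad neurons is at most $m^{-1/10}$. This follows from Markov's inequality, since the expected fraction is $O(m^{-1/2})$.

Assume both events and let $m$ be large. On $\mathcal B_k$ we have $g>0$, and both $g/\|v\|$ and $v/\|v\|$ vary by $O(m^{-1/10})$. Hence $\phi_i$ is $L$-Lipschitz on $\mathcal B_k$ and $\|\nabla\phi_i\|\le L$ there. If $k$ is not bad, then $\nabla\phi_i$ also varies by only $O(m^{-1/10})$ on $\mathcal B_k$.

The update

$$\theta_k(s+1)-\theta_k(s)=-\frac{\eta c_k}{\sqrt m}\sum_jr_j(s)\nabla\phi_j(\theta_k(s))$$

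has norm at most $\eta L\sqrt{n/m}\,\|r(s)\|$ whenever $\theta_k(s)\in\mathcal B_k$. By induction, the hypothesis on $s$ keeps $\theta_k$ in $\mathcal B_k$ through step $s+1$.

The contribution of neuron $k$ to $r_i(s+1)-r_i(s)$ is therefore

$$-\frac\eta m\sum_j\langle\nabla\phi_i,\nabla\phi_j\rangle(\theta_k(0))\,r_j(s),$$

up to an error of $O(\|r(s)\|/m)$ if $k$ is bad and $O(m^{-11/10}\|r(s)\|)$ otherwise. Summing over $k$ gives

$$r(s+1)=(I-\eta\hat\Lambda)r(s)+O(m^{-1/10}\|r(s)\|),$$

uniformly in $s$. This proves the lemma. ∎

For un-normalized training the same proof applies with $\phi_i(w)=\sigma(w^\top x_i)$ and $L=1$.

**Proof of Proposition 2.** Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $Q$ whose eigenvalues have modulus $q$. By the central limit theorem, $r(0)$ converges in law to $N(-y,\,dG^\infty)$, which is non-degenerate. Given $\delta$, we can thus find $R_0$ and $\varepsilon_0\in(0,1)$ such that, for large $m$, with probability at least $1-\delta/2$,

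$$\|r(0)\|\le R_0,\qquad\|\Pi r(0)\|\ge\varepsilon_0\max\{1,\|r(0)\|\}.$$

(1) Take $\gamma<1-q$ and apply Lemma D.1 with $R=R_0/(1-q-\gamma)$. By induction, the conclusion of the lemma holds for all $s$, and $\|r(s)\|\le(q+\gamma)^sR_0$. This gives the upper bound, which is all that is needed if $q=0$.

For $q>0$, let $q'=\|Q(I-\Pi)\|<q$. Take $\gamma$ so small that $q'+2\gamma\le q-2\gamma/\varepsilon_0$. Suppose that

$$\|(I-\Pi)r(s)\|\le\|\Pi r(s)\|/\varepsilon_0,$$

which is true at $s=0$. Then $\|r(s)\|\le2\|\Pi r(s)\|/\varepsilon_0$, and the lemma gives

$$\|\Pi r(s+1)\|\ge(q-2\gamma/\varepsilon_0)\|\Pi r(s)\|,\qquad\|(I-\Pi)r(s+1)\|\le(q'+2\gamma)\|\Pi r(s)\|/\varepsilon_0.$$

So the supposition also holds at $s+1$. Hence $\|r(s)\|\ge\varepsilon_0(q-2\gamma/\varepsilon_0)^s$ for all $s$. Since $\delta$ and then $\gamma$ can be taken arbitrarily small, part 1 follows.

(2) Fix $s_0$, and apply Lemma D.1 with $R=R_0\sum_{s\le s_0}(q+1)^s$ and $\gamma\le1$. By induction, $\|r(s)\|\le(q+1)^sR_0$ for $s\le s_0$. If $\gamma$ is small enough, we also have $\|r(s)-Q^sr(0)\|\le\varepsilon_0/2$ for all $s\le s_0$. Since $\|Q^sr(0)\|\ge q^s\|\Pi r(0)\|\ge\varepsilon_0$, the claim holds with $\varepsilon=\varepsilon_0/2$. ∎
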